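\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Lipschitz upper semicontinuity of linear programs under full
perturbations: the exact modulus and three-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
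\maketitle

\begin{abstract}
We determine the calmness and Lipschitz upper semicontinuity moduli of the
optimal set of a linear program when the matrix, the right-hand side and the
objective are all perturbed. The formulas involve only the nominal data, hold
for every norm, and need neither uniqueness of the solution nor a constraint
qualification. For feasible sets, and for optimal sets with a fixed matrix,
these moduli are known to be maxima over finitely many index sets. We show that
this structure is lost here. For the $\ell_1$ and $\ell_\infty$ norms, the
minmax value of any three-player game is an explicit constant minus the modulus
of a linear program with a unique solution, a Slater point and a bounded
feasible set. As a result, computing the modulus is complete for the existential
theory of the reals, and every positive algebraic number is the modulus of a
program with rational data. We also prove that the extreme points of a bounded
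optimal set determine the modulus exactly for Euclidean norms and within a
factor of three for any norm, and that exactness can fail.
\end{abstract}

\section{Introduction}

We study how fast the optimal set of the linear program
\begin{equation}
\text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\ \
t\in T:=\{1,\dots,m\},  \label{LP}
\end{equation}
can expand when all of its data move. Here $x\in\R^n$, the prime denotes
transposition, and the parameter is $p=(A,b,c)$, where $A$ has rows $a_t'$. The
\emph{feasible set mapping} and the \emph{argmin mapping} are
\[
\cF(A,b):=\{x\in\R^n\mid Ax\le b\},\qquad
\cS(A,b,c):=\arg\min\{c'x\mid Ax\le b\}.
\]
We speak of \emph{full} perturbations when the whole of $p$ varies around a
nominal $\bar p=(\bar A,\bar b,\bar c)$, and of \emph{canonical} perturbations
when the matrix is fixed. The latter are described by
$\cS_{\bar A}:=\cS(\bar A,\cdot,\cdot)$. Our object is the Lipschitz upper
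semicontinuity modulus $\Lipusc\cS(\bar p)$, the worst first-order ratio between
the error in a solution and the error in the data. It is the absolute condition
number of the problem of solving (\ref{LP}). Its local version at a solution $x$
is the calmness modulus $\clm\cS(\bar p,x)$.

Our starting point is the work of Camacho, C\'anovas, Gfrerer and Parra
\cite{CCGP25} on $\cF$. They characterize the finiteness of
$\Lipusc\cF(\bar A,\bar b)$ and, for a bounded feasible set, express it as a
maximum over extreme points and subsets of active indices. Their setting is the
case $\bar c=0_n$ of ours. Finite formulas of the same kind are known for
$\cS_{\bar A}$: see \cite{CHLP16} for the calmness modulus, \cite{CCP23} for the
Lipschitz upper semicontinuity modulus and \cite{CCGP23} for the Hoffman
constant.

Much less is known about $\cS$. Robinson \cite{Rob77} obtained an upper Lipschitz
estimate when the primal and dual optimal sets are bounded. Assuming a unique
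nominal solution, C\'anovas, Hantoute, Parra and Toledo \cite{CHaPT16}
characterized the calmness of $\cS$ and bounded its modulus from above.
C\'anovas, Henrion, Parra and Toledo \cite{CHePT16} then showed that this bound
is attained if and only if the norm of $\bar c$ does not exceed a certain
\emph{critical objective size}. More recently, Camacho \cite{Cam26} gave
topological conditions under which the Lipschitz upper semicontinuity modulus is
the supremum of the calmness moduli, with fully perturbed programs among the
applications. To our knowledge, the calmness modulus itself has remained
undetermined above the critical size, even for a unique solution. The difficulty
is that a perturbation of a row $a_t$ acts twice: it displaces a constraint, and
it changes which vertex is optimal.

We obtain the following results.

\begin{itemize}
\item[(a)] Exact formulas for $\clm\cS(\bar p,x)$ and $\Lipusc\cS(\bar p)$ at
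every solvable program, and a characterization of their finiteness
(Theorem \ref{th clm}, Proposition \ref{prop calm} and Corollary
\ref{cor formula}).

\item[(b)] For a bounded optimal set, $\Lipusc\cS(\bar p)$ is the largest
calmness modulus at an extreme point if the norm is Euclidean, and at most three
times that number for any norm (Theorem \ref{th extr}). In contrast with
\cite{CCGP25}, equality can fail (Example \ref{ex segment}).

\item[(c)] For the $\ell_1$ and $\ell_\infty$ norms, every three-player game can
be converted into a linear program whose modulus is a known constant minus the
minmax value of the game (Theorem \ref{th game}). Hence computing the modulus is
$\exists\R$-complete, and the finite moduli of rational programs are exactly the
nonnegative real algebraic numbers (Corollaries \ref{cor ER} and \ref{cor alg}).
\end{itemize}

We regard (c) as the main result. For these two norms and rational data, the
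finite formulas for $\cF$ and $\cS_{\bar A}$ always return rational numbers. The
modulus of $\cS$, on the other hand, can be the real root of $\xi^5-\xi-1$.
Therefore \emph{no formula built from the data by arithmetic operations,
radicals and finitely many case distinctions can give $\clm\cS$}, even under the
hypotheses of \cite{CHaPT16,CHePT16}.

Some credit for methods and related results is due. The proof of (a) linearizes
the optimality conditions, as is customary in directional sensitivity analysis
\cite{BS00}. The hardness of the minmax value is a theorem of Hansen
\cite{Han19}. Other $\exists\R$-complete problems are also known to realize all
algebraic numbers; see, e.g., \cite{AAM18}. Hardness results of NP type exist
for the sensitivity of the optimal \emph{value} \cite{BCLL26,Hla23} and for
Lipschitz constants of multiparametric quadratic programs \cite{LLY26}. In (c)
we cannot choose which coefficients are uncertain, or by how much. The
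perturbations fill a whole norm ball, and the game has to be encoded in the
nominal data alone.

Section 2 fixes the notation and states the results that we quote. Section 3
proves (a) and the positive part of (b), and Section 4 proves (c). Section 5
contains the counterexample for (b) and some open questions.

\section{Preliminaries}

We write $\cone X$ for the convex cone generated by $X$, $\extr X$ for the set
of extreme points of a convex set $X$, $e_j$ for the $j$-th unit vector, $\one$
for a vector of ones, and $\one_k:=e_1+\dots+e_k$, with $\one_0:=0_n$. The space
$\R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and
closed dual unit ball $B_*$. The distance from $x$ to a set $X$ is $\dist(x,X)$.
Extending the choice of \cite{CCGP25}, we measure parameters by
\[
\|(A,b,c)\|:=\max\Big\{\|c\|_*,\ \max_{t\in T}\|a_t\|_*,\
\max_{t\in T}|b_t|\Big\}.
\]
For $\|\cdot\|=\|\cdot\|_1$ this is the largest absolute value of a coefficient.

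Let $\bar p\in\dom\cS$, that is, $\cS(\bar p)\neq\emptyset$. The modulus
$\Lipusc\cS(\bar p)$ is the infimum of those $\kappa\ge0$ for which
\[
\dist(\tilde x,\cS(\bar p))\le\kappa\|p-\bar p\|\quad
\text{for all $p$ near $\bar p$ and all }\tilde x\in\cS(p).
\]
Restricting $\tilde x$ to a neighborhood of $x\in\cS(\bar p)$ defines
$\clm\cS(\bar p,x)$, and $\cS$ is \emph{calm} at $(\bar p,x)$ if this number is
finite. The same definitions apply to $\cF$ and $\cS_{\bar A}$. Equivalently
(cf.\ \cite[Proposition 2]{CCP22}), $\Lipusc\cS(\bar p)$ is the largest limit of
\begin{equation}
\frac{\dist(x_k,\cS(\bar p))}{\|p_k-\bar p\|},\qquad p_k\to\bar p,\quad
x_k\in\cS(p_k),  \label{ratio}
\end{equation}
with $0/0:=0$, and $\clm\cS(\bar p,x)$ is the largest such limit with
$x_k\to x$.

\begin{rem}\label{rem cluster}\upshape
Clearly $\Lipusc\cS(\bar p)\ge\clm\cS(\bar p,x)$ for all $x\in\cS(\bar p)$.
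Equality holds if $x$ is a cluster point of a sequence $\{x_k\}$ realizing
$\Lipusc\cS(\bar p)$ in (\ref{ratio}). This is the argument of
\cite[Theorem 1]{Cam26}.
\end{rem}

It is convenient to treat the objective as row number zero, so we put
$\bar a_0:=\bar c$ and $D_0:=D\cup\{0\}$ for $D\subset T$. For
$x\in\cS(\bar p)$, let
\[
T(x):=\{t\in T\mid\bar a_t'x=\bar b_t\},\qquad
C(x):=\{d\in\R^n\mid\bar a_t'd\le0,\ t\in T(x)\cup\{0\}\}.
\]
Then $\cS(\bar p)\subset x+C(x)$, and the two sets agree near $x$. The
\emph{Slater condition} means that $\bar A\hat x<\bar b$ for some $\hat x$. We
use Hoffman's lemma \cite{Hof52} in the following form: the distance from a
point to the solution set of a consistent finite linear system is at most a
constant, depending only on the matrix, times the largest violation at that
point.

For comparison, we recall the result on the feasible set mapping.

\begin{theo}[\cite{CCGP25}]\label{th source}
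Let $\cF(\bar A,\bar b)\ne\emptyset$. Then $\Lipusc\cF(\bar A,\bar b)$ is finite
if and only if $\cF(\bar A,\bar b)$ is bounded, or equals $\R^n$, or $n=1$. In
the bounded case, for every norm,
\[
\Lipusc\cF(\bar A,\bar b)=\max_{x\in\extr\cF(\bar A,\bar b)}
\clm\cF((\bar A,\bar b),x).
\]
\end{theo}

Since $\cS(A,b,c)\subset\cF(A,b)=\cS(A,b,0_n)$, the moduli of $\cF$ at
$(\bar A,\bar b)$ are those of $\cS$ at $(\bar A,\bar b,0_n)$.

Finally, let $\Delta_r$ be the unit simplex of $\R^r$. A \emph{game} is a list
$Q=(Q_1,\dots,Q_K)$ of $r\times r$ matrices, with $K\ge1$ and $r\ge2$. Its
\emph{minmax value} is
\[
\val Q:=\min_{u,z\in\Delta_r}\ \max_{1\le k\le K}u'Q_kz .
\]
This is the lowest payoff to which two opponents, randomizing independently, can
hold a player who chooses $k$. The class $\exists\R$ consists of the decision
problems that reduce in polynomial time to deciding an existential sentence over
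the ordered field $\R$. It contains NP; see \cite{SCM24}.

\begin{theo}[Hansen \cite{Han19}; see also {\cite[(GT7)]{SCM24}}]
\label{th Hansen}
Deciding whether a rational game satisfies $\val Q\le0$ is
$\exists\R$-complete.
\end{theo}

Giving both opponents the same number $r$ of strategies is no restriction,
because strategies can be duplicated.

\section{The moduli of the argmin mapping under full perturbations}

Throughout this section $\bar p\in\dom\cS$. We first compute the calmness
modulus, and then pass to the semilocal modulus, treating unbounded and bounded
optimal sets separately.

\begin{defi}\upshape
A vector $d\in\R^n$ is an \emph{admissible displacement} at $x\in\cS(\bar p)$,
written $d\in\cA(x)$, if there are a set $D\subset T(x)$, numbers $y_t\ge0$ not
all zero, and vectors $\alpha_t\in B_*$, for $t\in D_0$, such that
\begin{align}
&\bar a_t'd\le\|x\|+1\quad\text{for } t\in T(x), \tag{A1}\\
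&|\bar a_t'd+\alpha_t'x|\le1\quad\text{for } t\in D, \tag{A2}\\
&\textstyle\sum_{t\in D_0}y_t\bar a_t=0_n, \tag{A3}\\
&\textstyle-\sum_{t\in D_0}y_t\alpha_t\in\cone\{\bar a_t,\ t\in D_0\}. \tag{A4}
\end{align}
We call $(D,y,\alpha)$ a \emph{certificate} for $d$.
\end{defi}

The vector $\alpha_t$ is the direction in which row $t$ is perturbed, and its
two effects appear in (A2) and (A4). We note three simple facts. Condition (A2)
implies
\begin{equation}
|\bar a_t'd|\le\|x\|+1\quad\text{for }t\in D.  \label{inD}
\end{equation}
The Karush--Kuhn--Tucker (KKT) conditions give $0_n\in\cA(x)$. Under the Slater
condition, (A3) forces $y_0>0$, and we then normalize $y_0=1$.

\begin{theo}\label{th clm}
For every $x\in\cS(\bar p)$,
\[
\clm\cS(\bar p,x)=\sup_{d\in\cA(x)}\dist(d,C(x)),
\]
and the supremum is attained when it is finite.
\end{theo}

\begin{dem}
To prove `$\ge$', let $d\in\cA(x)$ have certificate $(D,y,\alpha)$. By (A4)
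there are $\mu_t\ge0$ with $\sum_{D_0}(y_t\alpha_t+\mu_t\bar a_t)=0_n$. For
small $\delta>0$ put $x_\delta:=x+\delta d$ and
$y_t^\delta:=y_t+\delta\mu_t+\delta^2>0$. By (A3),
\[
\sum_{t\in D_0}y_t^\delta(\bar a_t+\delta\alpha_t)=O(\delta^2).
\]
Absorbing this residual in one row with $y_t>0$, we obtain vectors
$a_t^\delta=\bar a_t+\delta\alpha_t+O(\delta^2)$, $t\in D_0$, with
$\sum_{D_0}y_t^\delta a_t^\delta=0_n$. Let $c^\delta:=a_0^\delta$ and
\[
b_t^\delta:=(a_t^\delta)'x_\delta
=\bar b_t+\delta(\bar a_t'd+\alpha_t'x)+O(\delta^2),\qquad t\in D.
\]
Choose $f\in B_*$ with $f'x=\|x\|$. For $t\in T(x)\setminus D$ let
$a_t^\delta:=\bar a_t-\delta f$ and
$b_t^\delta:=\bar b_t+\delta+\delta^2\|d\|$. Then
$(a_t^\delta)'x_\delta\le b_t^\delta$ by (A1). Leave the remaining constraints
unchanged. The resulting parameter satisfies
$\|p^\delta-\bar p\|\le\delta+O(\delta^2)$ by (A2). The point $x_\delta$ is
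feasible for it and satisfies the KKT conditions, as $y_0^\delta>0$. Since
$\dist(x_\delta,\cS(\bar p))\ge\delta\dist(d,C(x))$, the inequality follows.

For the converse we may assume $\clm\cS(\bar p,x)>0$. Take
$(p_k,x_k)\to(\bar p,x)$ realizing this modulus in (\ref{ratio}), with
$\delta_k:=\|p_k-\bar p\|>0$. Write the data of $p_k$ as
$\bar a_t+\delta_k\alpha_t^k$ and $\bar b_t+\delta_k\beta_t^k$, where
$\alpha_t^k\in B_*$ and $|\beta_t^k|\le1$. Along a subsequence, the set of
constraints of $p_k$ active at $x_k$ is a fixed $D\subset T(x)$. The KKT
conditions provide $y^k\in\R_+^{D_0}$, with sum one, such that
\begin{equation}
-\sum_{t\in D_0}y_t^k\alpha_t^k=\frac1{\delta_k}\sum_{t\in D_0}y_t^k\bar a_t
\in\cone\{\bar a_t,\ t\in D_0\}.  \label{kkt}
\end{equation}
We may assume $(y^k,\alpha^k,\beta^k)\to(y,\alpha,\beta)$. The cone in
(\ref{kkt}) is closed, so (A4) holds. Multiplying (\ref{kkt}) by $\delta_k$ and
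letting $k\to\infty$ gives (A3).

For $u\in\R^{T(x)}$ consider the polyhedron
\[
P(u):=\{d\mid\bar a_t'd=u_t,\ t\in D;\ \ \bar a_t'd\le u_t,\
t\in T(x)\setminus D\}.
\]
Then $d_k:=(x_k-x)/\delta_k$ belongs to $P(u^k)$, where
$u_t^k:=\beta_t^k-(\alpha_t^k)'x_k$ converges to $u_t:=\beta_t-\alpha_t'x$. The
set of right-hand sides for which $P$ is nonempty is a polyhedral cone, hence
closed. So $P(u)\ne\emptyset$, and Hoffman's lemma gives
$\dist(d_k,P(u))\to0$, whether or not $\{d_k\}$ is bounded. Every point of
$P(u)$ satisfies (A1) and (A2), so $P(u)\subset\cA(x)$. For large $k$ we have
$\dist(x_k,\cS(\bar p))=\delta_k\dist(d_k,C(x))$. Therefore
\[
\clm\cS(\bar p,x)=\lim_k\dist(d_k,C(x))\le\sup_{d\in P(u)}\dist(d,C(x)).
\]
This proves the formula. Attainment follows because a finite convex function
that is bounded above on a polyhedron attains its supremum there
\cite[Corollary 32.3.3]{Ro70}.
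\end{dem}

\begin{rem}\upshape
Assume the Slater condition, and let $d\in\cA(x)$ have certificate
$(D,y,\alpha)$. Add $\delta\bar a_t'd$ to $\bar b_t$ for $t\in D$, and add
$\delta(\|x\|+1)$ to the other $\bar b_t$. For small $\delta>0$ this alone makes
$x+\delta d$ optimal. Hence
\[
\clm\cS_{\bar A}((\bar b,\bar c),x)\le\clm\cS(\bar p,x)\le
(\|x\|+1)\clm\cS_{\bar A}((\bar b,\bar c),x).
\]
The upper estimate is of the type studied in \cite{CHaPT16,CHePT16} for unique
solutions. It takes no account of (A4).
\end{rem}

The next result removes the uniqueness assumption from the characterization of
calmness in \cite{CHaPT16}.

\begin{prop}\label{prop calm}
Let $x\in\cS(\bar p)$. Then $\cS$ is calm at $(\bar p,x)$ if and only if
\begin{equation}
\text{the Slater condition holds}\quad\text{or}\quad
\cS(\bar p)=\cF(\bar A,\bar b).  \label{CQ}
\end{equation}
\end{prop}

\begin{dem}
Under the Slater condition the KKT multipliers form a bounded set, so by (A3)
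and (\ref{inD}) $\bar c'd$ is bounded on $\cA(x)$. Together with (A1) and
Hoffman's lemma, this bounds $\dist(d,C(x))$. If
$\cS(\bar p)=\cF(\bar A,\bar b)$, the inequality $\bar c'd\le0$ is redundant in
$C(x)$, and (A1) suffices.

Suppose that (\ref{CQ}) fails. By Gordan's theorem there are a nonempty
$D\subset T(x)$ and $y_t>0$ with $\sum_Dy_t\bar a_t=0_n$. Let $\tilde x$ be
feasible but not optimal, and let $d:=s(\tilde x-x)$ with $s>0$. Then
$\bar a_t'd\le0$ on $T(x)$, and hence $\bar a_t'd=0$ on $D$. So $d$ is
admissible, with $y_0=0$ and $\alpha=0$. As $\bar c'(\tilde x-x)>0$, we get
$\dist(d,C(x))\to\infty$ when $s\to\infty$.
\end{dem}

\subsection{Unbounded optimal set}

This case follows the pattern of Theorem \ref{th source}.

\begin{prop}\label{prop unb}
Let $\cS(\bar p)$ be unbounded.
\begin{itemize}
\item[(i)] If $\cS(\bar p)=\R^n$, then $\Lipusc\cS(\bar p)=0$.
\item[(ii)] If $n=1$ and $\cS(\bar p)$ is a half-line with endpoint $x$, then
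$\Lipusc\cS(\bar p)=\clm\cS(\bar p,x)<+\infty$.
\item[(iii)] Otherwise,
$\Lipusc\cS(\bar p)=\sup_{x\in\cS(\bar p)}\clm\cS(\bar p,x)=+\infty$.
\end{itemize}
\end{prop}

\begin{dem}
Part (i) is obvious. In (ii) we have $\bar c=0$, so (\ref{CQ}) holds. By
symmetry let $\cS(\bar p)=\left]-\infty,x\right]$, so that $\bar a_t>0$ for some
$t\in T(x)$. If $p_k\to\bar p$ and $x_k\in\cS(p_k)\setminus\cS(\bar p)$, the
$t$-th constraint of $p_k$ gives $x<x_k\le b_t^k/a_t^k\to x$. Now apply Remark
\ref{rem cluster}.

In (iii), $n\ge2$ and $M:=\max_{t\in T\cup\{0\}}\|\bar a_t\|_*>0$. The boundary
of $\cS(\bar p)$ is unbounded. Indeed, otherwise the exterior of a large ball,
being connected, would lie in $\cS(\bar p)$, and convexity would give
$\cS(\bar p)=\R^n$. Let $x\ne0_n$ be a boundary point. As $C(x)$ lies in a
half-space through the origin, there is $d$ with
$\dist(d,C(x))=\|d\|=\|x\|/M$. Take $D=T(x)$, a KKT multiplier $y$ with $y_0=1$,
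and $\alpha_t:=-(\bar a_t'd/\|x\|)f$, where $f\in B_*$ and $f'x=\|x\|$. Then
$\alpha_t\in B_*$, $\bar a_t'd+\alpha_t'x=0$ and $\sum_{D_0}y_t\alpha_t=0_n$. So
$d\in\cA(x)$, and $\clm\cS(\bar p,x)\ge\|x\|/M$ is unbounded in $x$.
\end{dem}

\subsection{Bounded optimal set}

In \cite{CCGP25} the reduction to extreme points rests on a factorization of the
calmness modulus into $\|x\|+1$ and a term that depends only on $T(x)$.
Conditions (A2) and (A4) depend on the direction of $x$ as well, so we transport
certificates by a linear map instead.

\begin{theo}\label{th extr}
Let $\cS(\bar p)$ be bounded, and put
$E:=\max_{z\in\extr\cS(\bar p)}\clm\cS(\bar p,z)$. Then
\[
E\le\Lipusc\cS(\bar p)=\max_{x\in\cS(\bar p)}\clm\cS(\bar p,x)\le3E.
\]
If the norm comes from an inner product, then $\Lipusc\cS(\bar p)=E$.
\end{theo}

\begin{dem}
If (\ref{CQ}) fails, all terms are infinite. Assume (\ref{CQ}), and let
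$p_k=(A_k,b_k,c_k)\to\bar p$ and $x_k\in\cS(p_k)$. We claim that $\{x_k\}$ is
bounded and that its cluster points lie in $\cS(\bar p)$. We have
$A_kx_k\le b_k$ and, for each Slater point $\hat x$, $c_k'x_k\le c_k'\hat x$ for
large $k$. In either case of (\ref{CQ}), if $\|x_k\|\to\infty$ along a
subsequence, then a cluster point of $x_k/\|x_k\|$ is a nonzero recession
direction of $\cS(\bar p)$, which is impossible. Cluster points of $\{x_k\}$ are
feasible. They are optimal because either all feasible points are optimal or the
Slater points are dense in $\cF(\bar A,\bar b)$. This proves the claim, and
Remark \ref{rem cluster} gives the middle equality.

Now fix $x\in\cS(\bar p)$. Let $z$ be an extreme point of largest norm of the
face $\{\tilde x\in\cS(\bar p)\mid T(\tilde x)\supset T(x)\}$. Then
$z\in\extr\cS(\bar p)$ and $\|z\|\ge\|x\|$. We may assume $e:=x-z\ne0_n$, so
that $z\neq0_n$. Note that
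\begin{equation}
\bar a_t'e=0\ \text{ for }t\in T(x)\cup\{0\},\qquad
\bar a_t'e<0\ \text{ for }t\in T(z)\setminus T(x).  \label{edge}
\end{equation}
Take any $f$ with $f'z=1$, and put $R:=I+ef'$ and $\gamma:=\max\{1,\|R\|\}$,
where $\|R\|$ is the operator norm. Thus $Rz=x$. Given $d\in\cA(x)$ with
certificate $(D,y,\alpha)$, let
\[
\tilde d:=d/\gamma+se,\qquad\tilde\alpha_t:=R'\alpha_t/\gamma\in B_* .
\]
We check that $(D,y,\tilde\alpha)$ certifies $\tilde d\in\cA(z)$ for large $s$.
Condition (A1) follows from (\ref{edge}) and $\|z\|\ge\|x\|$. Condition (A2)
holds because
$\bar a_t'\tilde d+\tilde\alpha_t'z=(\bar a_t'd+\alpha_t'x)/\gamma$ on $D$, and
(A3) is unchanged. Finally, $g:=\sum_{D_0}y_t\alpha_t$ satisfies $g'e=0$ by (A4)
and (\ref{edge}), so $\sum_{D_0}y_t\tilde\alpha_t=g/\gamma$ and (A4) persists.
Since $C(z)\subset C(x)$ and $\pm e\in C(x)$, we have
$\dist(\tilde d,C(z))\ge\dist(d,C(x))/\gamma$. By Theorem \ref{th clm},
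\[
\clm\cS(\bar p,x)\le\gamma\clm\cS(\bar p,z).
\]

For any norm we can choose $\|f\|_*=1/\|z\|$, which gives
$\gamma\le1+\|e\|/\|z\|\le3$. For an inner product, $\|x\|\le\|z\|$ reads
$2\langle e,z\rangle\le-\|e\|^2$, and we choose
$f'w=\langle e,w\rangle/\langle e,z\rangle$. Then $R$ is the identity on the
orthogonal complement of $e$, and it multiplies $e$ by
$1+\|e\|^2/\langle e,z\rangle\in[-1,1]$. So $\gamma=1$.
\end{dem}

Combining the results of this section, we obtain the general formula.

\begin{cor}\label{cor formula}
For every $\bar p\in\dom\cS$,
\[
\Lipusc\cS(\bar p)=\sup\{\dist(d,C(x))\mid x\in\cS(\bar p),\ d\in\cA(x)\},
\]
and the supremum is attained when finite. It is finite if and only if
$\cS(\bar p)$ is bounded and (\ref{CQ}) holds, or $\cS(\bar p)=\R^n$, or $n=1$
and $\cS(\bar p)$ is a half-line.
\end{cor}

\section{The modulus as the value of a three-player game}

Condition (A4) is bilinear in $y$ and $\alpha$. The next theorem shows that this
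nonlinearity cannot be removed, even for very regular programs. In this section
$\|\cdot\|$ is either $\|\cdot\|_1$ or $\|\cdot\|_\infty$.

\begin{theo}\label{th game}
Let $Q=(Q_1,\dots,Q_K)$ be a game of rational $r\times r$ matrices with entries
in $[-1,1]$. Put
\[
L:=K+1,\qquad n:=L+(2L-1)r,\qquad N:=8000L(n+1)^3 .
\]
One can construct in polynomial time a rational linear program $\bar p$ in $n$
variables, with a bounded feasible set, a Slater point and a unique solution
$\bar x$, such that
\[
\Lipusc\cS(\bar p)=\clm\cS(\bar p,\bar x)=N-\val Q .
\]
\end{theo}

In the construction, the multiplier $y$ carries the strategy $u$ of one opponent
and the displacement $d$ carries the strategy $z$ of the other. The pure
strategies $k$ of the remaining player correspond to $K$ vectors against which
(A4) is tested. These vectors come from the following lemma. For $\|\cdot\|_1$
it is the greedy inequality familiar from majorization and the Gale--Ryser
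theorem. Define the concave functions
\[
\tau_k(\pi):=\min\{\pi,k\}-k\pi/n,\qquad\pi\in\R,
\]
which are nonnegative on $[0,n]$ and vanish at $0$ and $n$.

\begin{lem}\label{lem tent}
Let $K\le n-2$. There are explicit rational vectors $\bar x,f,h_1,\dots,h_K$,
with $\|\bar x\|=f'\bar x=n$ and $\|f\|_*=1$, such that:
\begin{itemize}
\item[(i)] $h_k'\alpha\ge-2\tau_k\big((n-\alpha'\bar x)/2\big)$ for all
$\alpha\in B_*$ and all $k$;
\item[(ii)] for each $\pi\in[0,n-1]$ there is $\alpha(\pi)\in B_*$ with
$\alpha(\pi)'\bar x=n-2\pi$ and $h_k'\alpha(\pi)=-2\tau_k(\pi)$ for all $k$;
\item[(iii)] the $h_k$ are linearly independent, $f'h_k=0$ and
$\|h_k\|_\infty\le2k$;
\item[(iv)] if $f'd>n$ and $\|d-(f'd/n)\bar x\|_\infty\le1/2$, then $\|d\|=f'd$.
\end{itemize}
\end{lem}

\begin{dem}
With $j=0,\dots,n-1$, take
\[
\begin{array}{llll}
\text{for }\|\cdot\|_1: & \bar x=f=\one, & h_k=\one_k-\frac kn\one, &
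\alpha(j)=\one-2\,\one_j;\\[3pt]
\text{for }\|\cdot\|_\infty: & \bar x_{j+1}=n-2j,\ f=e_1, &
(h_k)_{j+1}=-2\tau_k(j), & \alpha(j)=e_{j+1}.
\end{array}
\]
Then (ii) holds at the integers, and it extends by linear interpolation. By
concavity of $\tau_k$, it suffices to check (i) at the vertices of $B_*$. In the
first case, let a vertex have $j$ entries equal to $-1$, of which $i$ are among
the first $k$. Then $\alpha'\bar x=n-2j$ and
$h_k'\alpha=-2(i-kj/n)\ge-2\tau_k(j)$. In the second case, (i) is an equality at
$e_{j+1}$, and at $-e_{j+1}$ its left side is nonnegative while its right side
is nonpositive.

The $h_k$ are independent by (ii), because the $\tau_k$ have distinct kinks in
$\left]0,n-1\right[$. The rest of (iii) is immediate. In (iv), all coordinates
of $d$ are positive in the first case. In the second,
$|d_j|\le(n-2)d_1/n+1/2<d_1$ for $j\ge2$.
\end{dem}

\begin{dem}[Proof of Theorem \ref{th game}]
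Put
\[
\rho:=n+1=\|\bar x\|+1,\qquad\varepsilon:=\frac1{500\rho^2},\qquad
\eta:=\frac{\varepsilon}{8L}.
\]
Note that $n\ge2L+2$, $n\ge3r$ and $n\ge Lr$. In Steps 1--5 we assume that the
entries of $Q$ lie in $[-\eta,\eta]$, so that $|\val Q|<1/4$, and we build a
program with modulus $K(2\rho-\val Q)$. Step 6 rescales it.

\smallskip
\emph{Step 1: an identity for the payoffs.} For $k=1,\dots,K$ let
\[
\mu_k:=k-\frac{k(k-1)+1/2}{2L}-\frac{k(L+1)}{2n}\in\Big[\frac k4,k\Big],\qquad
\nu_k:=\frac{2k-1}{2L}-\frac kn\in[0,1],
\]
\[
v_k:=\frac{\bar x}n+\frac{\varepsilon}{\mu_k}h_k,\qquad
\chi_k(\pi):=\frac\pi n+\frac{\varepsilon}{\mu_k}\tau_k(\pi),
\]
\[
\gamma_k:=\frac1n+\frac{\varepsilon\nu_k}{\mu_k}>0,\qquad
w_k:=\frac{2L\mu_k\gamma_k}{\varepsilon}\le\frac{2L}{\varepsilon}.
\]
Each $\chi_k$ is increasing, with $\chi_k(n)=1$. So Lemma \ref{lem tent}(i)
gives
\begin{equation}
v_k'\alpha\ge1-2\chi_k(\pi)\quad\text{whenever }\alpha\in B_*\text{ and }
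\alpha'\bar x\ge n-2\pi,  \label{test}
\end{equation}
with equality for $\alpha=\alpha(\pi)$. Taking $\pi=n$ shows that
$v_k'\alpha\ge-1$ on $B_*$. Also, $f'v_k=1$ and
$\|v_k-\bar x/n\|_\infty\le8\varepsilon$.

Let $J:=\{1,\dots,L\}\times\{-1,1\}\times\{1,\dots,r\}$. For
$t=(l,\sigma,i)\in J$ and $z\in\R^r$ define
\[
P_t(z):=\begin{cases}
l+\sigma\big(\frac12+w_l(Q_lz)_i\big) & \text{if } l\le K,\\
L+\sigma z_i/2 & \text{if } l=L.
\end{cases}
\]
The entries of $w_lQ_l$ lie in $[-\frac14,\frac14]$, so each $P_t$ is
$1$-Lipschitz for $\|\cdot\|_1$. For $u\in\Delta_r$ define the probability
weights $\hat u_{(l,\sigma,i)}:=u_i/(2L)$ on $J$, and put
\[
\kappa:=\frac{L+1}{2n}+\varepsilon<\frac12,\qquad\Lambda:=\frac1{1-2\kappa}.
\]
We claim that, for $u,z\in\Delta_r$, $|s|\le1/4$ and $k\le K$,
\begin{equation}
\sum_{t\in J}\hat u_t\,\chi_k(P_t(z)+s)=\kappa+\gamma_k(s-u'Q_kz).
\label{key}
\end{equation}
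Indeed, $P_{(l,\sigma,i)}(z)+s$ lies between $l$ and $l+\sigma$ if $l\le K$, and
in $[L-1,L+1]$ if $l=L$. Separating the levels $l<k$, $l=k$ and $l>k$, we get
for each $i$
\begin{align*}
\sum_{l,\sigma}\min\{P_{(l,\sigma,i)}(z)+s,\,k\}
={}&(k-1)(k+2s)\\
&+\big(2k-\tfrac12-w_k(Q_kz)_i+s\big)+2k(L-k),
\end{align*}
while $\sum_{l,\sigma}(P_{(l,\sigma,i)}(z)+s)=L(L+1)+2Ls$. Hence
\[
\sum_{t\in J}\hat u_t\,\tau_k(P_t(z)+s)=\mu_k+\nu_ks-\frac{w_k}{2L}u'Q_kz,
\]
and (\ref{key}) follows.

\smallskip
\emph{Step 2: the program.} Let $\Theta$ be the space of those $\theta\in\R^J$
for which $\sum_{l,\sigma}\theta_{(l,\sigma,i)}$ does not depend on $i$, and let
$\bar\theta$ denote the average of all coordinates of $\theta$. We have
$\dim\Theta=2Lr-r+1=n-K$. Choose a set $J'\subset J$ of $n-K$ coordinates that
parameterize $\Theta$. By Lemma \ref{lem tent}(iii) the $v_k$ are independent.
Since $f'v_k=1$, they can be completed to a basis of $\R^n$ by rational vectors
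$q_t$, $t\in J'$, with $f'q_t=0$ and $\|q_t\|_\infty=1$. Then
\begin{equation}
d=\sum_{k=1}^K\omega_kv_k+\varepsilon\sum_{t\in J'}\theta_tq_t  \label{coord}
\end{equation}
identifies $d\in\R^n$ with $(\omega,\theta)\in\R^K\times\Theta$, and
$f'd=\sum_k\omega_k$.

For $\theta\in\Theta$ put
\[
\pi_t:=\frac{\rho+\theta_t}2,\qquad
\zeta_i:=\frac{\theta_{(L,1,i)}-\theta_{(L,-1,i)}}2,
\]
\[
\varphi(\theta):=\max_{t\in J}\{\pi_t-P_t(\zeta)\}
+(2r+1)\max\{\one'\zeta-1,\,1-\one'\zeta,\,-\zeta_1,\dots,-\zeta_r\}.
\]
The $\ell_1$ distance from $\zeta$ to $\Delta_r$ is at most
$|\one'\zeta-1|+2\sum_i\max\{-\zeta_i,0\}$, hence at most the second summand of
$\varphi$. Consequently, for each $\theta\in\Theta$ there is $z\in\Delta_r$ with
\begin{equation}
\pi_t\le P_t(z)+\varphi(\theta)\quad\text{for all }t\in J.  \label{round}
\end{equation}
Expanding the two maxima, write
$\varphi(\theta)=\max_{j\in H}\{\ell_j(\theta)+\varphi_j\}$, where
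$|H|=(r+2)|J|$, the $\ell_j$ are linear and the $\varphi_j$ are constants. By
inspection, $\ell_j(\one)=1/2$ and $|\varphi_j|\le3\rho/2$.

We define the objective and the rows of $\bar A$ as linear functionals of
$d=(\omega,\theta)$:
\[
\begin{array}{lll}
\text{objective:} & -\Lambda\bar\theta, & \\[2pt]
\text{main rows:} & \theta_t, & t\in J,\\[2pt]
\text{upper rows:} &
\dfrac{\rho}{2\rho-\varphi_j}\big(\omega_k+\ell_j(\theta)\big), &
k\le K,\ j\in H,\\[8pt]
\text{lower row:} & -\sum_k\omega_k. &
\end{array}
\]
Let $\bar b:=\bar A\bar x$, so that all rows are active at $\bar x$. If
$\bar Ad\le0$ and $\bar c'd\le0$, then $\theta\le0$ and $\bar\theta\ge0$, so
$\theta=0$. Then $\omega\le0$ and $\sum_k\omega_k\ge0$, so $d=0_n$. Thus
$\cS(\bar p)=\{\bar x\}$ and $C(\bar x)=\{0_n\}$. At
$\hat d:=(\frac14\one,-\one)$ every row is at most $-1/16$, so the Slater
condition holds. By Theorems \ref{th clm} and \ref{th extr},
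\[
\Lipusc\cS(\bar p)=\clm\cS(\bar p,\bar x)=\max_{d\in\cA(\bar x)}\|d\|.
\]
Condition (A1) now reads
\begin{equation}
\theta_t\le\rho\ \ (t\in J),\qquad
\omega_k\le2\rho-\varphi(\theta)\ \ (k\le K),\qquad f'd\ge-\rho.  \label{A1bis}
\end{equation}

\smallskip
\emph{Step 3: admissible displacements are almost parallel to $\bar x$.} Let
$d=(\omega,\theta)\in\cA(\bar x)$ have certificate $(D,y,\alpha)$ with $y_0=1$.
Evaluating (A3) at $\hat d$ gives $\sum_Dy_t\le16\Lambda$. Evaluating it at $d$
and using (\ref{inD}) then gives $\bar\theta\ge-16\rho$. Therefore
\[
\sum_{t\in J}|\theta_t|\le\sum_{t\in J}(2\rho-\theta_t)\le18\rho|J|\le36\rho^2.
\]
The average of $P_t(\zeta)$ over $J$ is $(L+1)/2\le\rho/2$, so
$\varphi(\theta)\ge\bar\theta/2\ge-8\rho$. By (\ref{A1bis}),
$\omega_k\le10\rho$ and $\sum_k|\omega_k|\le20K\rho+\rho\le21\rho^2$. Now
(\ref{coord}) yields
\begin{equation}
\|d-(f'd/n)\bar x\|_\infty\le(8\cdot21+36)\varepsilon\rho^2<1/2.
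\label{parallel}
\end{equation}

\smallskip
\emph{Step 4: the upper bound.} Keep $d$ and its certificate. If
$|f'd|\le\rho$, then (\ref{parallel}) gives
$\|d\|\le\rho+n/2<K(2\rho-\val Q)$. Otherwise $f'd>\rho$, and Lemma
\ref{lem tent}(iv) and (\ref{A1bis}) give
\[
\|d\|=f'd\le K(2\rho-\varphi(\theta)).
\]
It remains to show that $\varphi(\theta)\ge\val Q$ in this case. We may assume
$\varphi(\theta)\le1/4$.

By (\ref{inD}) the lower row is not in $D$. At $v_k$, the objective and the main
rows vanish, the upper rows with index $k$ are positive, and the other upper
rows vanish. This has two consequences. First, by (A3), $y$ vanishes on all
upper rows. Setting $y_t:=0$ for $t\in J\setminus D$, we get
$\sum_Jy_t\tilde\theta_t=\Lambda|J|^{-1}\sum_J\tilde\theta_t$ for all
$\tilde\theta\in\Theta$. Testing with the differences
$e_{(l,\sigma,i)}-e_{(\tilde l,\tilde\sigma,i)}$ and with $\one$ shows that
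\[
y_t=\Lambda\hat u_t\ \ (t\in J)\quad\text{for some }u\in\Delta_r.
\]
Second, by (A4),
\[
v_k'\alpha_0+\Lambda\sum_{t\in J\cap D}\hat u_t\,v_k'\alpha_t\le0
\quad\text{for all }k.
\]
For $t\in J\cap D$, (A2) gives $\alpha_t'\bar x\ge-1-\theta_t=n-2\pi_t$. Using
(\ref{test}) and $v_k'\alpha_0\ge-1$, we obtain
$\Lambda\big(1-2\sum_J\hat u_t\chi_k(\pi_t)\big)\le1$, that is,
$\sum_J\hat u_t\chi_k(\pi_t)\ge\kappa$.

Take $z$ as in (\ref{round}), and let $s:=\max\{\varphi(\theta),-1/4\}$. Since
$\chi_k$ is increasing, (\ref{key}) gives
\begin{equation}
u'Q_kz\le s\quad\text{for all }k.  \label{strategies}
\end{equation}
Hence $s\ge\val Q>-1/4$, and so $\varphi(\theta)=s\ge\val Q$.

\smallskip
\emph{Step 5: the bound is attained.} Let $u,z\in\Delta_r$ attain $s:=\val Q$.
Define $d=(\omega,\theta)$ by
\[
\theta_t:=2(P_t(z)+s)-\rho,\qquad\omega_k:=2\rho-s .
\]
Then $\theta\in\Theta$, $\pi_t=P_t(z)+s\in[0,L+1]\subset[0,n-1]$, $\zeta=z$ and
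$\varphi(\theta)=s$. So (\ref{A1bis}) holds. Let $j\in H$ attain the maximum in
$\varphi(\theta)$. Let $D$ consist of $J$ and the $K$ upper rows $(k,j)$, which
take the value $\rho$ at $d$. Put
\[
(y_0,\alpha_0):=(1,-f),\qquad
(y_t,\alpha_t):=(\Lambda\hat u_t,\alpha(\pi_t))\ \ (t\in J),
\]
and $(y_t,\alpha_t):=(0,-f)$ on those upper rows. Then
$\bar a_t'd+\alpha_t'\bar x$ equals $-1$ on $J$ and $1$ on $D\setminus J$, so
(A2) holds. Condition (A3) holds by the definition of $\Theta$.

We turn to (A4). The vector $-\bar c$ is a combination of all the main rows with
positive coefficients. Hence $\cone\{\bar a_t,\ t\in D_0\}$ contains every
linear functional of $\theta$. Because of the upper rows in $D$, it also
contains each coordinate functional $\omega_k$. It therefore contains every
functional that is nonnegative at $v_1,\dots,v_K$. For
$g:=\sum_{D_0}y_t\alpha_t$, the equality case of (\ref{test}) and (\ref{key})
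give
\[
v_k'g=-1+\Lambda\big(1-2\kappa-2\gamma_k(s-u'Q_kz)\big)\le0 .
\]
So (A4) holds. Thus $d\in\cA(\bar x)$, and $\|d\|\ge f'd=K(2\rho-\val Q)$.

\smallskip
\emph{Step 6: normalization.} Add the constraint
$\bar c'x\le\bar c'\bar x+1$. It makes the feasible set bounded and preserves
the Slater condition. Being inactive at $\bar x$, it does not change
$\cA(\bar x)$. Multiplying all the data by a positive number divides the moduli
by that number. Given $Q$ with entries in $[-1,1]$, apply the construction to
$\eta Q$ and multiply the data by $K\eta$. The modulus becomes
$2\rho/\eta-\val Q=N-\val Q$. The program has polynomially many rows, and they
are obtained by rational linear algebra in polynomial time.
\end{dem}

\begin{cor}\label{cor ER}
Given a rational $\bar p\in\dom\cS$ and a rational $q$, deciding whether
$\Lipusc\cS(\bar p)\ge q$ is $\exists\R$-complete. It remains so for programs
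with a unique solution, a Slater point and a bounded feasible set, for which the
modulus is also the calmness modulus.
\end{cor}

\begin{dem}
Scale a given game so that its entries lie in $[-1,1]$. Then $\val Q\le0$ if and
only if the modulus in Theorem \ref{th game} is at least $N$. So hardness
follows from Theorem \ref{th Hansen}.

For membership, the finiteness criterion of Corollary \ref{cor formula} can be
checked by linear programming. Suppose that the modulus is finite. By that
corollary and the dual formula for the distance to a cone, it is at least $q$ if
and only if there exist
\[
x\in\cS(\bar p),\quad d\in\cA(x),\quad
w\in B_*\cap\cone\{\bar a_t,\ t\in T(x)\cup\{0\}\}
\]
with $w'd\ge q$. Encoding $T(x)$ and $D$ by $0$--$1$ variables, and optimality
by the KKT conditions, turns this into an existential sentence of polynomial
size.
\end{dem}

\begin{cor}\label{cor alg}
The finite values of $\Lipusc\cS$ at rational programs are exactly the
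nonnegative real algebraic numbers. Every positive one occurs at a program with
a unique solution, a Slater point and a bounded feasible set.
\end{cor}

\begin{dem}
A finite modulus is first-order definable from the data, so it is algebraic by
the Tarski--Seidenberg theorem. The value $0$ occurs in Proposition
\ref{prop unb}(i).

Let $\xi>0$ be a simple root of a rational polynomial $F$ of degree $e$. For a
small rational $\delta>0$ choose a rational $\xi_0$ such that
$\xi=\xi_0(1-\delta s_0)$ with $s_0\in[0,1/2]$. Dividing the polynomial
$s\mapsto F(\xi_0-\xi_0\delta s)$ by its linear coefficient gives $s-g(s)$,
where
\[
g(s)=g_0+\sum_{j=2}^eg_js^j
\]
has rational coefficients, $g(s_0)=s_0$, and $g_j=O(\delta)$ for $j\ge2$. For
small $\delta$ we thus have $\sum_{j\ge2}j|g_j|\le1/2$ and $|g_0|\le1$.

Let $r:=e+1$, and consider on $\Delta_r\times\Delta_r$ the functions
\[
R_0:=u_1-g_0-\sum_{j=2}^eg_jz_j,\qquad R_1:=z_1-u_1,\qquad
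R_j:=z_j-u_1z_{j-1}\ \ (2\le j\le e).
\]
The $K:=2r$ functions $u_1\pm3R_j$ are affine in $u$ and in $z$ separately. On
$\Delta_r\times\Delta_r$ they are therefore bilinear forms whose entries are
their values at pairs of vertices. They define a game $Q$ with entries in
$[-8,8]$.

We claim that $\val Q=s_0$. If $R:=\max_j|R_j|$, induction gives
$|z_j-u_1^j|\le jR$ for $1\le j\le e$, and hence $|u_1-g(u_1)|\le3R/2$. Since
$g$ is $\frac12$-Lipschitz on $[0,1]$, we get $|u_1-s_0|\le3R$, so
$u_1+3R\ge s_0$. Equality holds for $u_1=s_0$ and $z_j=s_0^j$ ($j\le e$), a
choice which is possible because $s_0\le1/2$.

The number $N$ in Theorem \ref{th game} depends only on $e$, so we may assume
$8N\delta\le1$. The game $N\delta Q$ then yields a program with modulus
$N(1-\delta s_0)$. Multiplying its data by $N/\xi_0$ gives modulus $\xi$.
\end{dem}

\section{Conclusions, illustrations and further research}

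Qualitatively, the argmin mapping behaves under full perturbations like the
feasible set mapping: condition (\ref{CQ}) is the only new requirement for a
finite modulus. Quantitatively the two are very different. By Corollary
\ref{cor alg}, the formula of Corollary \ref{cor formula} cannot in general be
replaced by a finite expression in radicals.

In particular, the multipliers cannot be restricted to the vertices of the dual
optimal set. For a maximizing displacement in the proof of Theorem
\ref{th game}, inequality (\ref{strategies}) shows that $(u,z)$ attains
$\val Q$. If the multiplier is a vertex, then $u$ is a unit vector. In that case
$\val Q$ is the value of a rational two-player matrix game, and so is rational.

The next example shows that the vertices of the primal optimal set do not
suffice either. Thus the extreme point formula of Theorem \ref{th source} does
not extend to $\cS$ for arbitrary norms.

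\begin{exa}\label{ex segment}\upshape
Endow $\R^5$ with $\|\cdot\|_1$. For a small $\varepsilon>0$ let
\[
g:=(1,-3,3,-1,0)',\qquad v:=\tfrac15\one+\varepsilon(2,1,0,-1,-2)',
\]
and use the coordinates
\[
d=\omega v+sg+\varepsilon\big(\theta_1(e_1-e_2)+\theta_2(e_2-e_3)
+\theta_3(e_4-e_5)\big),
\]
for which $\one'd=\omega$. Put $\kappa:=\frac13\sum_{t=1}^3v'\one_t<\frac12$ and
$\Lambda:=1/(1-2\kappa)$. Choose $s_0>0$ so small that, at both points
$z=\one\pm s_0g$, we have $z>0$ and the ratios $\varrho_j:=v_j/z_j$ are strictly
decreasing in $j$. Writing $x=\one+d$, minimize
$-\frac\Lambda3(\theta_1+\theta_2+\theta_3)$ subject to
\[
\theta_t\le0,\quad\frac3{3+t}(\omega+\theta_t)\le0\quad(t=1,2,3),\qquad
-\omega\le0,\qquad\pm\frac s\varepsilon\le\frac{s_0}\varepsilon .
\]
The Slater condition holds. The optimal set is the segment with endpoints
$\one\pm s_0g$, and $\|x\|+1=6$ on it. Note that $g'\one_t=1,-2,1$ for
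$t=1,2,3$.

At the midpoint $\one$, take $d$ with $\omega=12$, $s=0$ and $\theta_t=2t-6$.
Let $D$ consist of the three rows $\theta_t$, with $y_t=\Lambda/3$ and
$\alpha_t=\one-2\,\one_t$, and let $y_0=1$ and $\alpha_0=-\one$. Conditions
(A1)--(A3) are immediate. The vector $\sum_{D_0}y_t\alpha_t$ is orthogonal to
$v$ and $g$, which gives (A4). As $C(\one)=\R g$ and $\one'g=0$, we obtain
$\clm\cS(\bar p,\one)\ge\one'd=12$.

Now let $z$ be an endpoint, and suppose that some $d\in\cA(z)$ has
$\dist(d,C(z))\ge12$. Evaluating (A3) at $g$ shows that the active row
$\pm s/\varepsilon$ has multiplier zero. Evaluating it at
$(\omega,s,\theta)=(\frac12,0,-\one)$ gives $\sum_Dy_t\le4\Lambda$. As in Step 3
above, $\theta$ and $\omega$ are then bounded independently of $\varepsilon$. By
(A1), $\omega\ge-6$, and $sg$ lies within $O(\varepsilon)$ of the ray
$C(z)\subset\R g$. So $d$ differs from a point of $C(z)$ by a vector
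$\frac\omega5\one+O(\varepsilon)$ whose coordinates add up to $\omega$. Its norm
is at least $12$. For small $\varepsilon$ this vector is therefore positive, and
$\omega\ge12$.

Consequently $\theta_t\le2t-6$ by (A1), and the row $-\omega$ is not in $D$.
Evaluating (A3) at $v$ shows that only the rows $\theta_t$ carry multipliers,
and these equal $\Lambda/3$. Write $\alpha_t=\one-2\beta_t$ with
$\beta_t\in[0,1]^5$. Condition (A2), and (A4) evaluated at $v$, give
\begin{equation}
z'\beta_t\le t\quad(t=1,2,3),\qquad\sum_{t=1}^3v'(\beta_t-\one_t)\ge0 .
\label{knap}
\end{equation}
For any $\lambda_t\in[\varrho_{t+1},\varrho_t]$, the vector $\one_t$ maximizes
$(v-\lambda_tz)'\beta$ on $[0,1]^5$. Hence
$v'(\beta_t-\one_t)\le\lambda_t(t-z'\one_t)$. If $z=\one+s_0g$, the choice
$\lambda=(\varrho_1,\varrho_3,\varrho_3)$ bounds the sum in (\ref{knap}) by
$s_0(\varrho_3-\varrho_1)<0$. If $z=\one-s_0g$, the choice
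$\lambda=(\varrho_2,\varrho_2,\varrho_4)$ bounds it by
$s_0(\varrho_4-\varrho_2)<0$. Both contradict (\ref{knap}). Since the supremum
in Theorem \ref{th clm} is attained,
\[
\max_{z\in\extr\cS(\bar p)}\clm\cS(\bar p,z)<12\le\Lipusc\cS(\bar p).
\]
\end{exa}

We leave two questions open. Lemma \ref{lem tent} relies on the vertices of the
dual unit ball, and we do not know whether Corollaries \ref{cor ER} and
\ref{cor alg} hold for the Euclidean norm. We also do not know the best constant
in Theorem \ref{th extr}, which by Example \ref{ex segment} lies in
$\left]1,3\right]$.

\begin{thebibliography}{99}

\bibitem{AAM18} M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem
is $\exists\R$-complete, Proc. 50th ACM Symposium on Theory of Computing (2018);
arXiv:1704.06969.

\bibitem{BS00} J.F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of
Optimization Problems}, Springer, New York, 2000.

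\bibitem{BCLL26} L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux, On the
complexity of linear programs with parametric constraint matrices,
arXiv:2610.20422 (2026).

\bibitem{Cam26} J. Camacho, Bridging local and semilocal stability: a
topological approach, arXiv:2603.10542 (2026).

\bibitem{CCGP23} J. Camacho, M.J. C\'anovas, H. Gfrerer, J. Parra, Hoffman
constant of the argmin mapping in linear optimization, arXiv:2307.01034.

\bibitem{CCGP25} J. Camacho, M.J. C\'anovas, H. Gfrerer, J. Parra, Lipschitz
upper semicontinuity of linear inequality systems under full perturbations,
arXiv:2505.02575 (2025).

\bibitem{CCP22} J. Camacho, M.J. C\'anovas, J. Parra, From calmness to Hoffman
constants for linear semi-infinite inequality systems, SIAM J. Optim. 32 (2022),
2859--2878.

\bibitem{CCP23} J. Camacho, M.J. C\'anovas, J. Parra, Lipschitz upper
semicontinuity in linear optimization via local directional convexity,
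Optimization 72 (2023).

\bibitem{CHaPT16} M.J. C\'anovas, A. Hantoute, J. Parra, F.J. Toledo, Calmness
modulus of fully perturbed linear programs, Math. Program. 158 (2016), 267--290.

\bibitem{CHLP16} M.J. C\'anovas, R. Henrion, M.A. L\'opez, J. Parra, Outer limit
of subdifferentials and calmness moduli in linear and nonlinear programming,
J. Optim. Theory Appl. 169 (2016), 925--952.

\bibitem{CHePT16} M.J. C\'anovas, R. Henrion, J. Parra, F.J. Toledo, Critical
objective size and calmness modulus in linear programming, Set-Valued Var. Anal.
24 (2016); WIAS Preprint 2176.

\bibitem{Han19} K.A. Hansen, The real computational complexity of minmax value
and equilibrium refinements in multi-player games, Theory Comput. Syst. 63
(2019), 1554--1571.

\bibitem{Hla23} M. Hlad\'{\i}k, Linear programming sensitivity measured by the
optimal value worst-case analysis, arXiv:2307.06733 (2023).

\bibitem{Hof52} A.J. Hoffman, On approximate solutions of systems of linear
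inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{LLY26} X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz
constants for multi-parametric quadratic programs, arXiv:2606.03862 (2026).

\bibitem{Rob77} S.M. Robinson, A characterization of stability in linear
programming, Oper. Res. 25 (1977), 435--447.

\bibitem{Ro70} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, Princeton, 1970.

\bibitem{SCM24} M. Schaefer, J. Cardinal, T. Miltzow, The existential theory of
the reals as a complexity class: a compendium, arXiv:2407.18006 (2024).

\end{thebibliography}

\end{document}
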